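# The price of batching in the normal multi-armed bandit

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider $k\ge2$ Wiener arms with known variances and independent nondegenerate normal priors on their drifts, under exponential discounting, when the data can be inspected only between batches. If batch lengths may depend on the data, the best rule with at most $M$ batches falls short of the Gittins index rule by $(\Theta+o(1))/M^2$, where $0<\Theta<\infty$. We characterize $\Theta$, and its counterpart for a bound on the expected number of batches, through one-armed first passage times and an associated problem for Brownian motions. A simple rule attains the order $M^{-2}$, whereas every rule with inspection times fixed in advance loses at least a constant times $M^{-1}$. The asymptotic formulas carry over to discrete-time normal rewards with discount factor $\beta$, under diffusion scaling, when $M^2(1-\beta)\to0$.

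## 1. Introduction

In the normal multi-armed bandit problem, time is divided among $k\ge2$ independent arms. Arm $i$, while in use, produces a Wiener process with drift $\theta_i$ and known variance $\sigma_i^2>0$ per unit time. The $\theta_i$ have independent priors $N(u_i,v_i)$ with $v_i>0$. An allocation rule specifies, without anticipation, the time $T_i(t)$ given to arm $i$ by time $t$. The $T_i$ are nondecreasing and add up to $t$. With the reciprocal of the discount rate as the unit of time, the expected reward is

$$(1)\qquad J=E\sum_i\int_0^\infty e^{-t}\theta_i\,dT_i(t)=E\sum_i\int_0^\infty e^{-t}\theta_iT_i(t)\,dt .$$

Its maximum $V$ is attained by following the largest Gittins index; see [11] and, for continuous time, [9, 13].

The index rule must see each observation as it is made, while experiments are commonly run in batches. A *batch rule* looks at the data finitely often. At time $0$ and at each look it chooses, possibly with randomization, the time of the next look (which may be infinite) and the whole allocation until then. A batch may involve several arms in any order. Let $N$ be the number of batches. Let $V_M$ and $\bar V_M$ be the suprema of $J$ subject to $N\le M$ and to $EN\le M$, respectively.

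Yao [17] treated discrete sampling of one normal arm as continuous sampling with restricted stopping times. He used Chernoff's continuity correction [7] to approximate the effect of the restriction on the index. Here we ask how much is lost in the full $k$-armed problem when the experimenter chooses where to place a limited number of looks. Our main result, Theorem 3, is that for fixed priors and variances

$$(2)\qquad M^2(V-V_M)\to\Theta,\qquad M^2(V-\bar V_M)\to\bar\Theta,\qquad 0<\bar\Theta\le\Theta<\infty .$$

Section 2 expresses the loss of any rule in terms of the gaps between the indices. Section 3 gives a simple rule with loss of order $M^{-2}$. Section 4 introduces an associated problem, free of priors and discounting, and finds the asymptotic cost when each batch has a small price. Section 5 proves (2) and characterizes the constants. It also shows that looks fixed in advance cannot improve on the order $M^{-1}$, and it treats discrete time.

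Perchet et al. [15] and Gao et al. [10] found the order of the minimax regret of batched bandits as the horizon grows. The latter showed that data-dependent batch lengths give essentially no improvement in that order. Che and Namkoong [6] studied Gaussian dynamic programs with a given number of batches. For single processes, Dupuis and Wang [8] computed the loss from equally spaced stopping times, and Bartroff [1] optimized stage lengths for crossing a distant boundary. Bayraktar and Kravitz [3] proved that quickest detection with adaptively placed looks converges to the continuous problem. We know of no earlier determination of the rate at which $V_M$ tends to $V$.

Our starting point is Whittle's formula [16] for $V$. The use of index gaps to bound the loss of a rule goes back to Glazebrook [12]. Reduction to a local associated problem is the method of [7], and is also familiar in control with small costs [4].

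## 2. The loss of an allocation rule in terms of the Gittins indices

Throughout, $Z,Z_1,Z_2,\ldots$ denote independent standard Brownian motions, and $C$ denotes a positive constant that may change from line to line.

### *2.1. Properties of the one-armed problem*

An arm with unit variance and posterior $N(u,s)$, played against a known reward rate $\lambda$, has value $u+F(\lambda-u,s)$, where

$$(3)\qquad F(z,s)=\sup_{0\le\tau\le s}E\big[(z+Z(\tau))\,e^{1/s-1/(s-\tau)}\big].$$

We use the following facts from Bather [2]; see also [5] and Section 3.1 of [17]. The stopping region, where $F=z$, is $\{z\ge b(s)\}$, and first entry into it is optimal. The function $b$ is nondecreasing, with $0<b(s)\le s/\sqrt2$. The Gittins index is $u+b(s)$. In the continuation region $F$ is smooth and satisfies

$$(4)\qquad s^2\big(\tfrac12F_{zz}-F_s\big)=F .$$

**Lemma 1.** *The function $b$ is Lipschitz and $F$ is continuously differentiable. Moreover $F(z,s)=E(z-\xi_s)^+$ for a random variable $\xi_s\le b(s)$ with mean zero. For $s\le s_0$ and $z<b(s)$, its density $F_{zz}$ satisfies*

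$$(5)\qquad F_{zz}\le C/s,\qquad |F_{zz}-2b(s)/s^2|\le C\,(b(s)-z)/s^2,$$

*where $C$ depends only on $s_0$.*

*Proof.* Since $\tau=s$ pays zero, we may replace $z+Z(\tau)$ in (3) by its positive part. Hence $F$ is nondecreasing in $s$. By scaling,

$$F(sz,s)/s=\sup_{\tau\le1/s}E\big[(z+Z(\tau))^+e^{-\tau/(1-s\tau)}\big],$$

which is nonincreasing in $s$. So $b(s)/s$ is nonincreasing, and $b$ has Lipschitz constant $1/\sqrt2$. Differentiating the two monotonicity statements gives $0\le sF_s\le F-zF_z$ for $z<b(s)$.

The function $F$ is convex in $z$, and for $z<b(s)$ its slope is the expected discount factor at the optimal stopping time. That time is at most the passage time of $z+Z$ to $b(s)$, so $F_z\to1$ as $z\uparrow b(s)$. Also $F\to0$ as $z\to-\infty$. This gives the representation, with $F_z$ the distribution function of $\xi_s$.

It follows that $F-zF_z=E[\xi_s;\xi_s>z]\le b(s)(1-F_z)$, whence $0\le F_s\le1-F_z$. By (4), $F_{zz}=2F/s^2+2F_s$, where $z\le F\le b(s)$. This proves the first bound in (5). That bound gives $1-F_z\le C(b(s)-z)/s$, which yields the second bound and the continuity of the first derivatives. □

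### *2.2. A loss identity*

Let $q_i$ be the amount by which the posterior variance of $\theta_i$ has fallen. In this clock the posterior mean is $u_i+Z_i(q_i)$. Put $s_i=(v_i-q_i)/\sigma_i^2$. The index of arm $i$ and the calendar time are then

$$X_i(q_i)=u_i+Z_i(q_i)+\sigma_ib(s_i),\qquad t(q)=\sum_i\big(1/s_i-\sigma_i^2/v_i\big).$$

A rule traces a continuous nondecreasing path $q=(q_1,\ldots,q_k)$ from $0$ until it leaves $Q=\prod_i[0,v_i)$. A batch is an arc of this path that is chosen in advance. Along the path, the $Z_i(q_i)$ are orthogonal martingales with quadratic variations $q_i$, by multiparameter optional sampling (cf. [9, 13]).

We abbreviate $X_i(q_i)$ to $X_i$ and set

$$(6)\qquad g_i=\sum_j(X_j-X_i)^+,\qquad w_i=\frac{b(s_i)}{\sigma_is_i^2},\qquad \omega_{ij}(q)=2e^{-t(q)}w_iw_j\quad(i\ne j).$$

Given current posterior means $\hat u_i$, let $\Gamma_i=\hat u_i+\sigma_i\xi_{s_i}$ with independent $\xi$'s. Whittle's function is $\Psi(\hat u,s)=E\max_i\Gamma_i$. Let $\Psi_0$ be its initial value.

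**Lemma 2.** *Every rule satisfies $\Psi_0-J=EL$, where $L=\sum_i\int G_i(q,X)\,dq_i$ and the following conditions hold.*

(C1) *$X_i(r)=x_i+Z_i(r)+m_i(r)$, where $m_i$ is nonrandom, $m_i(0)=0$, and $m_i$ has a Lipschitz constant $K$.*

(C2) *$\big|G_i-\sum_{j\ne i}\omega_{ij}(q)(X_j-X_i)^+\big|\le Kg_i^2$, and the $\omega_{ij}$ are positive and Lipschitz on $Q$.*

(C3) *For each compact $Q'\subset Q$ there is a $C$ such that $G_i\ge\min(g_i,1)/C$ when $q\in Q'$.*

*Proof.* Let $\Gamma^{(i)}=\max_{j\ne i}\Gamma_j$, and let $p_j$ be the distribution function of $\Gamma_j$. For each $i$,

$$\Psi=\hat u_i+\sigma_iEF\big((\Gamma^{(i)}-\hat u_i)/\sigma_i,\ s_i\big).$$

Thus $\Psi_{\hat u_i}=P(\Gamma_i>\Gamma^{(i)})$, and $\Psi_{s_i}$ is continuous. For $j\ne i$,

$$\Psi_{\hat u_i\hat u_j}=-\int p_i'p_j'\prod_{l\ne i,j}p_l,\qquad \Psi_{\hat u_i\hat u_i}=-\sum_{j\ne i}\Psi_{\hat u_i\hat u_j}.$$

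These derivatives are continuous, because the densities are bounded by (5) and depend continuously on the parameters in $L^1$ by Scheffé's theorem. By (4),

$$s_i^2\big(\tfrac12\sigma_i^2\Psi_{\hat u_i\hat u_i}-\Psi_{s_i}\big)-\Psi+\hat u_i=-D_i,$$

where

$$D_i=E\big[\Gamma^{(i)}-\hat u_i;\ \Gamma^{(i)}>X_i\big]=\sigma_ib(s_i)P(\Gamma^{(i)}>X_i)+E(\Gamma^{(i)}-X_i)^+ .$$

Now $ds_i=-s_i^2dT_i$ and $dq_i=\sigma_i^2s_i^2dT_i$. Itô's formula for $e^{-t}\Psi$ gives the identity with $G_i=e^{-t(q)}D_i/(\sigma_i^2s_i^2)$.

Condition (C1) follows from Lemma 1. Since $\Gamma_j\le X_j$, (5) gives

$$P(\Gamma_j>X_i)=2w_j(X_j-X_i)^++O(g_i^2/s_j^2),\qquad P(\Gamma_j>X_i)\le Cg_i/s_j .$$

Also $E(\Gamma^{(i)}-X_i)^+\le g_iP(\Gamma^{(i)}>X_i)$. The Bonferroni inequalities now give (C2), since $e^{-t(q)}$ absorbs all negative powers of the $s_j$. Finally, $D_i\ge\sigma_ib(s_i)P(\Gamma_j>X_i)$ for each $j\ne i$, and this probability increases with $X_j-X_i$. This gives (C3). □

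Since $L\ge0$, and Theorem 1 below provides rules with $EL\to0$, we have $V=\Psi_0$. Hence

$$(7)\qquad V-J=EL .$$

Sections 3 and 4 apply to any model satisfying (C1)–(C3). Besides the bandit, we shall need the *homogeneous model*. In it $x_i=0$, $m_i=0$, $v_i=1$ and $G_i=\sum_{j\ne i}\omega_{ij}(X_j-X_i)^+$, with constants $\omega_{ij}>0$. In either model we extend $X_i$ beyond $v_i$ by holding $m_i$ constant.

## 3. A simple batch rule

Fix $0<\epsilon\le1$. At each look, select an arm with the largest index, and let $\gamma$ be its lead over the second largest. Use that arm until its posterior variance has fallen by

$$(8)\qquad h=\epsilon^2(1+\gamma/\epsilon)^{3/2},$$

or forever if its posterior variance is at most $h$.

**Theorem 1.** *Rule (8) has $EN\le C/\epsilon$ and $EL\le C\epsilon^2$. The same constant serves for every starting position $q\in Q$ and all starting values of the indices.*

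*Proof.* Put $y=\gamma/\epsilon$. A batch has length at most $\min(h,v_i)$, so the drift over it is at most $C\sqrt h$. At each point of the batch, $g_i$ is therefore stochastically bounded by $k\epsilon R_y$, where

$$R_y=\big((|Z(1)|+C)(1+y)^{3/4}-y\big)^+ .$$

By (C2), the conditional expected loss in the batch is at most $C\epsilon^3(1+y)^{3/2}E(R_y+R_y^2)\le C\epsilon^3$. So it suffices to bound $EN$.

Let $\varphi(y)=\sqrt{1+y}$ for $y\ge0$ and $\varphi(y)=1+y$ for $y<0$. This function is concave and has Lipschitz constant 1. With $X_{(1)}\ge\cdots\ge X_{(k)}$ the ordered indices, define

$$\Pi=\frac2\epsilon\sum_{j\ge2}X_{(j)}+\varphi\Big(\frac{X_{(1)}-X_{(2)}}{\epsilon}\Big).$$

Suppose the selected index ends the batch at the old value of $X_{(2)}$ plus $\epsilon y'$. Then $\Pi$ changes by at most $\varphi(y')-\varphi(y)$. This is clear for $y'\ge0$. For $y'<0$, the first term changes by $2y'$ and the new lead is at most $\epsilon|y'|$.

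The function $E\varphi\big(y+(1+y)^{3/4}Z(1)\big)-\varphi(y)$ is continuous and negative on $[0,\infty)$, and it tends to $-1/8$. It is therefore at most $-c_0$ for some $c_0>0$. Apart from the drifts, every full batch lowers $\Pi$ by at least $c_0$ in conditional mean, and a truncated last batch does not raise it. The drifts contribute at most $K\sum_iv_i/\epsilon$ in total.

On the other hand, $\Pi$ never differs from its initial value by more than $C/\epsilon$ times the sum of the ranges of the $X_i$ on $[0,v_i]$. Summing over the first $\min(N,n)$ batches and letting $n\to\infty$ gives $c_0(EN-1)\le C/\epsilon$. □

**Corollary 1.** *From any starting position there is a rule with $N\le M$ and $EL\le C/M^2$.*

*Proof.* Let $R(M)$ be the supremum, over starting positions, of the least expected loss with $N\le M$. Using the leader forever shows that $R(1)<\infty$. For large $M$, run (8) with $\epsilon=8C/M$, where $C$ is the constant of Theorem 1. The rule needs more than $M$ batches with probability at most $1/8$. In that event, restart with $M$ further batches. Hence $R(2M)\le C'/M^2+R(M)/8$, and $4^nR(2^n)$ is bounded. □

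## 4. Batches with a small price

Rule (8) uses about $1/\epsilon$ batches, each losing about $\epsilon^3$. We therefore charge $\epsilon^3$ per batch and study

$$\Phi(\epsilon)=\inf E[L+\epsilon^3N].$$

Section 4.1 describes the associated problem. Sections 4.2 and 4.3 give lower and upper bounds, which are combined in Section 4.4.

### *4.1. An associated problem*

Let $\omega=(\omega_{ij})_{i\ne j}$ be positive weights for a set of at most $k$ arms, and let $H\ge3$. Arm $i$ carries the path $H+Z_i(r)$, $0\le r\le H^4$. Let $Y_i(r)$ equal this path until it first hits $0$ or $r=H^4$, and let $Y_i=0$ from then on.

A batch rule must advance every $q_i$ from $0$ to $H^4$. Its cost is

$$(9)\qquad \chi=N+\sum_{i\ne j}\omega_{ij}\int\big(Y_j(q_j)-Y_i(q_i)\big)^+1_{\{Y_i(q_i)>0\}}\,dq_i .$$

We call the second term the *running cost*. Thus the paths must be brought down a distance $H$ with few looks, and there is a charge for advancing one while another is higher.

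Let $U_H(\omega)=\inf E\chi$. It is nondecreasing in $\omega$. Deleting an arm cannot increase it, since the deleted arm can be simulated. Let $\bar U_H$ be its value for $k$ arms with all weights equal to 1. Then $U_H(\omega)\le C\bar U_H$ for bounded weights.

**Lemma 3.** *Let the weights be bounded by a fixed constant. Add to the paths nonrandom drifts with Lipschitz constant $K\epsilon$, where $\epsilon\le H^{-20}$.*

(a) *Every rule has $E\min(\chi,H^8)\ge(1-3/H)U_H(\omega)-C$.*

(b) *Some rule, not depending on the drifts, has $N\le H^8+2$ and $E\chi\le(1+3/H)U_H(\omega)+C$.*

*Proof.* By Girsanov's formula and Pinsker's inequality, the drifts change the law of the paths by at most $C\epsilon H^2$ in total variation. So they change $E\min(\chi,H^8)$ by at most $C$.

Any rule can be made to finish in one batch after its $\lceil H^8\rceil$th, without changing $\min(\chi,H^8)$. The modified rule satisfies

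$$\chi\le(1+3/H)\min(\chi,H^8)+(\text{running cost}-H^7)^+ .$$

The last term has bounded mean, with or without the drifts, because the running cost is at most $CH^4\max_{i,r}Y_i(r)$. Both assertions follow. □

The rule in (b) can be chosen measurably in $\omega$, by using a sufficiently fine finite net of weights.

We return to the original model. Define

$$\tau_i(\lambda)=\inf\{r:X_i(r)\le\lambda\},\qquad x^*=\max_ix_i,\qquad \lambda_*=\max_i\min_{r\le v_i}X_i(r).$$

For each $\lambda$, the events $\{\tau(\lambda)\in Q\}$ and $\{\lambda>\lambda_*\}$ agree almost surely. The variable $x^*-\lambda_*$ has a Gaussian tail bound. *Integrals in $\lambda$ written without limits extend over $(\lambda_*,x^*)$.*

Let $\mathcal G_\lambda$ be generated by the paths $X_i$ up to $\tau_i(\lambda)$. A jointly measurable process indexed by $\lambda$ is *adapted* if its value at $\lambda$ is $\mathcal G_\lambda$-measurable. Arm $i$ is *active* at $\lambda$ if $x_i>\lambda$. For $\lambda_*<\lambda<x^*$, let $\Omega_\lambda$ be the array of weights $\omega_{ij}(\tau(\lambda))$ of the active arms.

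Given $\mathcal G_\lambda$, the *pieces*

$$(10)\qquad H+\big(X_i(\tau_i(\lambda)+\epsilon^2r)-\lambda\big)/\epsilon,\qquad 0\le r\le H^4,\quad i\text{ active},$$

are independent paths of the kind considered in Lemma 3.

### *4.2. A lower bound*

Call $\max_i\min_{r\le q_i}X_i(r)$ the *level* of the path $q$. It is nonincreasing. Let $S(\lambda)$ be the first instant at which the level is at most $\lambda$, that is, at which $q\ge\tau(\lambda)$. If there is no such instant, $S(\lambda)$ is the end of the path. We first show that a rule with small loss cannot let one arm run far ahead of the others.

**Lemma 4.** (a) *Let $Q'\subset Q$ be a compact box containing $0$, and let $0<a\le1$. Let $\pi_i(\lambda)$ be the probability that $q_i$ reaches $\tau_i(\lambda)$ while $q\in Q'$ and no later than $S(\lambda+a)$. Then*

$$\int_{-\infty}^{x_i-a/2}\pi_i(\lambda)\,d\lambda\le C\,EL/a^2 .$$

(b) *Suppose that $EL\to0$ and $h\downarrow0$ along a sequence of rules. Fix $\lambda$ and $a>0$, and put $\tau_i^a=\tau_i(\min(\lambda,x_i)-a)$. Then*

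$$P\{\tau(\lambda)\in Q,\ \text{and some }q_i\text{ reaches }\tau_i^a\text{ by }S(\lambda-h)\}\to0 .$$

*Consequently $q(S(\lambda\pm h))\to\tau(\lambda)$ in probability on $\{\tau(\lambda)\in Q\}$.*

*Proof.* (a) Apply Itô's formula to $((\lambda+a/2-X_i)^+)^2$. Stop at $S(\lambda+a)$, when $X_i=\lambda$, or when $q$ leaves $Q'$, whichever comes first. Before $S(\lambda+a)$ some index exceeds $\lambda+a$. Hence

$$\frac{a^2}4\pi_i(\lambda)\le(1+K)\,E\int1_{\{\lambda<X_i<\lambda+a/2,\ g_i\ge a/2,\ q\in Q'\}}\,dq_i .$$

Now integrate over $\lambda$ and use (C3).

(b) Suppose that $\tau^a\in Q'$ and that $q_i$ is the first coordinate to reach $\tau_i^a$, doing so by $S(\lambda-h)$. If $h\le a/3$, the event in (a), with $a/3$ in place of $a$, then occurs at every level between $\min(\lambda,x_i)-a$ and $\min(\lambda,x_i)-2a/3$. So this has probability at most $C\,EL/a^3\to0$.

The event in (b) grows as $a$ decreases, and $\tau^a\downarrow\tau(\lambda)$ almost surely. Taking $a$ small and $Q'$ large proves the first assertion. The second follows because also $\tau(\lambda+h)\uparrow\tau(\lambda)$. □

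Fix $A,H\ge3$. The *window* at $\lambda$ is the part of the path whose level lies in $(\lambda-H\epsilon,\lambda+A\epsilon]$. Define

$$f^\epsilon_\lambda=\frac{\text{loss in the window}}{(A+H)\epsilon^3},\qquad n^\epsilon_\lambda=\frac{\min(\text{number of batches begun in the window},\,H^8)}{A+H}.$$

By Fubini's theorem,

$$(11)\qquad \int f^\epsilon_\lambda\,d\lambda\le L/\epsilon^2,\qquad \int n^\epsilon_\lambda\,d\lambda\le\epsilon N .$$

A *region* $\mathcal D$ consists of the pairs (sample point, $\lambda$) for which $\lambda$ lies in a given bounded interval below $x^*$ and $\tau(\lambda)$ lies in a given compact subset of $Q$. We write $\int_{\mathcal D}$ for integration with respect to $P\times d\lambda$.

**Lemma 5.** *Consider rules indexed by $\epsilon\to0$ with $EL\le C_0\epsilon^2$. Let $\kappa$ be adapted, with $\eta\le\kappa\le1/\eta$ on a region $\mathcal D$ for some $\eta>0$. Then*

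$$\liminf_{\epsilon\to0}\int_{\mathcal D}(f^\epsilon+\kappa n^\epsilon)\ge\frac1{A+H}\Big\{\Big(1-\frac3H\Big)\int_{\mathcal D}\kappa\,U_H(\Omega/\kappa)-C-\frac{C\bar U_H}{A^2}\Big\},$$

*where $C$ depends only on the model, $C_0$, $\mathcal D$ and $\eta$.*

*Proof.* Fix $\lambda$. Let $\mathcal H$ be generated by $\mathcal G_\lambda$, the randomization, the paths of the inactive arms, and the increments of each active $X_i$ after $\tau_i(\lambda)+\epsilon^2H^4$. Given $\mathcal H$, the pieces (10) have the same law as they have given $\mathcal G_\lambda$.

Let $B_\lambda$ be the event that no active $q_i$ reaches $\tau_i(\lambda)$ by $S(\lambda+A\epsilon)$. It belongs to $\mathcal H$, since the rule sees nothing of the pieces until it enters one. By Lemma 4(a) with $a=A\epsilon$, together with Lemma 4(b), the part of $\mathcal D$ on which $B_\lambda$ fails has measure at most $C/A^2+o(1)$.

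Given $\mathcal H$, on $B_\lambda$, we construct a rule for the associated problem with weights $\Omega_\lambda/\kappa_\lambda$. It follows the path

$$\tilde q_i=\min\big((q_i-\tau_i(\lambda))^+/\epsilon^2,\ H^4\big)$$

through the batches that meet the window, and then finishes in one more batch. This is a legitimate rule, because $\mathcal H$ and the traversed parts of the pieces determine everything the original rule has seen. Its number of batches exceeds the number begun in the window by at most two.

Whenever $\tilde q_i$ advances with $Y_i>0$, we have

$$\epsilon(Y_j-Y_i)^+\le(X_j-X_i)^+ .$$

Indeed, if arm $j$ has not entered its piece, then $Y_j=H$ and $X_j\ge\lambda$. If $Y_j=0$, the left side vanishes. In the remaining case there is equality. No running cost is incurred once the level has reached $\lambda-H\epsilon$.

Fix $\alpha>1$. On $\mathcal D$, for small $\epsilon$ and $q$ close enough to $\tau(\lambda)$,

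$$\alpha G_i\ge\sum_{j\ne i}\omega_{ij}(\tau(\lambda))\min\big((X_j-X_i)^+,\epsilon^{1/2}\big).$$

This follows from (C2) when $g_i\le\epsilon^{1/4}$, and from (C3) otherwise. By Lemma 4(b), outside an event whose probability tends to zero, $q$ is that close to $\tau(\lambda)$ throughout the window, the window ends before the path does, and $\epsilon\max Y_j\le\epsilon^{1/2}$. In that case

$$\kappa_\lambda\min(\chi,H^8)\le2\kappa_\lambda+\alpha(A+H)(f_\lambda^\epsilon+\kappa_\lambda n_\lambda^\epsilon).$$

The left side is bounded, so the exceptional event contributes $o(1)$. Apply Lemma 3(a) conditionally on $\mathcal H$, integrate over the part of $\mathcal D$ where $B_\lambda$ holds, and let $\alpha\downarrow1$. □

### *4.3. An upper bound*

To join solutions of the associated problem, we need to stop an arm exactly at a prescribed level. We first allow this and then show that it is cheap to imitate.

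A *rule with alarms* may, at a look, set an alarm on an arm at a level below its current index. When the index reaches that level, the alarm rings and the current batch ends. Let $N'$ be the number of alarms set. Let $\bar L\ge L$ be the loss computed with

$$\bar G_i=\sum_{j\ne i}\omega_{ij}(q)(X_j-X_i)^++Kg_i^2 .$$

We need one estimate. Let $d(r)$ be the height of $X_i(r)$ above an alarm level. Conditionally on the past when the alarm is set,

$$(12)\qquad E\int1_{\{d(r)\le y\}}\,dr\le Cy^2\qquad(y>0),$$

where the integral runs until the alarm rings or $r=v_i$. For $Ky\le1/4$, this follows from Itô's formula applied to $\int_0^{d(r)}(y-z)^+dz$. For larger $y$ it is trivial.

**Lemma 6.** *Let $\epsilon$ be small and $\ell=\log(1/\epsilon)$. Given a rule with alarms, there is an ordinary batch rule with expected loss at most $E\bar L+C\epsilon^3$ and with at most $N+N''$ batches, where $EN''\le C(1+\ell^3EN')$.*

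*Proof.* Let $\delta=\epsilon^8$. The new rule first advances every arm by $\delta$. It then follows $q+(\delta,\ldots,\delta)$, where $q$ is the path of the given rule, until it leaves $Q$. Thus each look reveals every arm a distance $\delta$ ahead of $q$.

For an alarm set when $q_i=r_0$, define checkpoints

$$r_{n+1}=r_n+\max\big(d(r_n)^2/\ell^2,\ \delta\big)$$

until it rings. (Such steps are reminiscent of Muller's walk on spheres [14].) The new rule looks whenever the given rule begins a batch and whenever some $q_i$ reaches a checkpoint. It gives up, and finishes in one batch, as soon as the data seen violate

$$(13)\qquad |X_i(r')-X_i(r)|\le\tfrac\ell2\max(|r'-r|,\delta)^{1/2}\qquad(0\le r,r'\le v_i,\ 1\le i\le k).$$

By the reflection principle and a union bound over dyadic intervals, (13) fails with probability smaller than any power of $\epsilon$.

Under (13), an alarm cannot ring in a step longer than $\delta$. A ring in a step of length $\delta$ is foreseen at the checkpoint that begins the step. So at each look the new rule can plan the path up to its next look. If an alarm is missed, that next look reveals a violation of (13).

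In a step of length $h$ satisfying (13), we have $d(r)\le\frac32\ell\sqrt h$ throughout. The number of such completed steps for one alarm is therefore at most

$$\frac94\int\frac{\ell^2\,dr}{\max(d(r)^2,\ell^2\delta)} .$$

By (12), summed over dyadic values of $y$, this has conditional mean at most $C\ell^3$. This bounds $EN''$.

Finally, $\bar G_i$ is Lipschitz in $(q,X)$ with a constant that grows linearly in $|X|$. By (13), the shift changes the expected loss by $O(\ell\sqrt\delta)$. The first batch and the event of giving up contribute $O(\delta)$. □

Now let $H=\epsilon^{-1/20}$, and let $\kappa$ be adapted and bounded below by a positive constant. Apply the rule of Lemma 3(b), with weights $\Omega_\lambda/\kappa_\lambda$, to the pieces (10). Let $H\hat n_\lambda$ and $H\hat f_\lambda$ be the conditional means, given $\mathcal G_\lambda$, of its number of batches and its running cost. Both are taken to be zero outside $(\lambda_*,x^*)$. Put $\lambda_m=\lambda_0-mH\epsilon$, where $\lambda_0$ is independent of the arms and uniform on $[x^*,x^*+H\epsilon]$.

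**Lemma 7.** *There are batch rules for which, as $\epsilon\to0$,*

$$EL/\epsilon^2\le E\int\kappa_\lambda\hat f_\lambda\,d\lambda+o(1),\qquad \epsilon N\le H\epsilon\sum_m\hat n_{\lambda_m}+o(1),$$

*where the last $o(1)$ tends to zero in mean.*

*Proof.* We construct a rule with alarms. Its $m$th stage takes $q$ from $\tau(\lambda_m)$ to $\tau(\lambda_{m+1})$, unless the path ends first. The expected number of stages is $O(1/(H\epsilon))$. During stage $m$, put $y_i=(X_i-\lambda_{m+1})^+/\epsilon$.

A stage can always be completed by the following *staircase*. Using an alarm, advance the highest arm until its index is $\epsilon$ below the next highest or equals $\lambda_{m+1}$, and repeat. By (12), each move has expected loss at most $C\epsilon^3$. Each move either brings an arm to $\lambda_{m+1}$ or reduces by one the sum of all but the largest $y_i$. That sum never increases, so the number of moves is at most

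$$(14)\qquad k+\sum_{i<j}\min(y_i,y_j).$$

At most $k$ stages have some $x_i$ in $(\lambda_{m+1},\lambda_m]$. In these we use the staircase throughout, with $O(H)$ moves in all.

In any other stage, set an alarm at $\lambda_{m+1}$ on each active arm, and follow the rule of Lemma 3(b) on the pieces at $\lambda_m$. Once an alarm has rung, further advances of that arm are only simulated. If an arm reaches the end of its piece before its alarm rings, switch to the staircase.

The switch has conditional probability at most $C/H$, by the reflection principle. Itô's formula gives $Ey_iy_j\le H^2+C\epsilon H^6$ for $i\ne j$, at the switch or the end of the stage. By the Cauchy–Schwarz inequality and (14), the expected number of staircase moves is $O(\sqrt H)$.

Before the switch, the inactive arms and those whose alarms have rung lie below the arm being advanced. Also $|q-\tau(\lambda_m)|\le k\epsilon^2H^4$ and $g_i\le k\epsilon\max Y_j$. So the conditional expected contribution to $\bar L$ before the switch is at most $\epsilon^3H\kappa_{\lambda_m}\hat f_{\lambda_m}+C\epsilon^4H^8$.

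Summing over the stages and averaging over $\lambda_0$ gives the first inequality for $\bar L$. It also gives

$$EN'=O\big(H+1/(\epsilon\sqrt H)\big)=o\big(1/(\epsilon\ell^3)\big).$$

Let $N_m\le H^8+2$ be the number of batches of the associated rule used in stage $m$. Its conditional mean at the start of the stage is at most $H\hat n_{\lambda_m}$. The martingale obtained by centering $\epsilon\sum_mN_m$ has variance $O(\epsilon^2H^{16}/(H\epsilon))=o(1)$. The remaining batches number $O(N'+1)$. Lemma 6 completes the proof. □

### *4.4. The limiting cost*

**Theorem 2.** (a) *The limit $\Lambda(\omega)=\lim_{H\to\infty}U_H(\omega)/H$ exists and is finite. It is zero for one arm and positive for two or more. For $\alpha>0$, $\Lambda(\alpha\omega)=\alpha^{1/3}\Lambda(\omega)$.*

(b) *Under* (C1)–(C3), *with $\Lambda_\lambda=\Lambda(\Omega_\lambda)$,*

$$\lim_{\epsilon\to0}\Phi(\epsilon)/\epsilon^2=I:=E\int\Lambda_\lambda\,d\lambda .$$

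*Proof.* By Theorem 1, $\Phi(\epsilon)=O(\epsilon^2)$, so Lemma 5 applies to nearly optimal rules. Apply it with $\kappa=1$ to the homogeneous model with unit weights. For a large fixed $A$, it shows by (11) that $\bar U_H=O(H)$.

For any model, put $I_H=E\int H^{-1}U_H(\Omega_\lambda)\,d\lambda$. The integrand is now known to be bounded. In Lemma 5 take $\kappa=1$, let $H\to\infty$, then let $A\to\infty$, and then enlarge $\mathcal D$. This gives

$$\liminf_{\epsilon\to0}\Phi(\epsilon)/\epsilon^2\ge\limsup_{H\to\infty}I_H .$$

Lemmas 7 and 3(b) give $\Phi(\epsilon)/\epsilon^2\le I_H+o(1)$ with $H=\epsilon^{-1/20}$. Hence $I_H$ and $\Phi(\epsilon)/\epsilon^2$ converge to the same limit.

In the homogeneous model $I_H=E|\lambda_*|\,U_H(\omega)/H$, so $\Lambda(\omega)$ exists for two or more arms. For one arm, $U_H=1$. Part (b) follows by dominated convergence. In the homogeneous model, multiplying both $\omega$ and $\epsilon^3$ by $\alpha$ multiplies $\Phi$ by $\alpha$. This gives the scaling property.

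For positivity it suffices, by monotonicity and scaling, to treat the homogeneous model with two arms and unit weights. There $X_1-X_2$ is a standard Brownian motion in the clock $q_1+q_2$. Consider a batch of length $h$ that starts with $X_1-X_2=d$, and put

$$\psi(r)=E|d+Z(r)|-|d|=2\min\big(E(d+Z(r))^+,\ E(d+Z(r))^-\big).$$

The arc is fixed in advance, so the conditional expected loss in the batch is at least $\frac12\int_0^h\psi$. Since $\psi(h)\le\psi(r)+\sqrt{h-r}$ for $r\le h$, we have $\psi(h)\le\epsilon+\epsilon^{-2}\int_0^h\psi$.

The expected sum of $\psi(h)$ over the batches equals the mean of $|X_1-X_2|$ at the end of the path. This is at least $E|Z(1)|$, since the clock then lies in $[1,2]$. Hence $E|Z(1)|\le\epsilon EN+2EL/\epsilon^2$, and $\Phi(\epsilon)\ge\epsilon^2/\sqrt{2\pi}$. □

## 5. The loss with a given number of batches

We return to the bandit of Section 1, with the weights (6).

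**Theorem 3.** *For $k\ge2$ Wiener arms with independent nondegenerate normal priors, the limits (2) hold with*

$$(15)\qquad \bar\Theta=\frac4{27}\Big(E\int\Lambda_\lambda\,d\lambda\Big)^3,\qquad \Theta=\frac4{27}\,\inf_n\,E\int\frac{\Lambda_\lambda^3}{n_\lambda^2}\,d\lambda .$$

*The infimum is over positive adapted processes $n$ with $\int n_\lambda\,d\lambda\le1$ almost surely.*

*Proof.* With positive probability $\lambda_*<\min_ix_i$, so $I>0$. Hölder's inequality gives $\bar\Theta\le\Theta$. The choice $n^0_\lambda=e^{\lambda-x^*}$ shows that $\Theta<\infty$.

*The constraint $EN\le M$.* Let $R(M)=V-\bar V_M$ for real $M\ge1$. By (7), $R(M)\ge\Phi(\epsilon)-\epsilon^3M$ for every $\epsilon$. Taking $\epsilon=2I/(3M)$ gives $\liminf M^2R(M)\ge\bar\Theta$.

Randomization makes $R$ convex, and $R$ is positive and decreases to zero. For $M>1$ it therefore has a supporting line of slope $-\epsilon^3<0$, where $\epsilon\to0$ as $M\to\infty$. For this $\epsilon$,

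$$R(M)=\Phi(\epsilon)-\epsilon^3M=(I+o(1))\epsilon^2-\epsilon^3M\le(\bar\Theta+o(1))/M^2 .$$

*The constraint $N\le M$: upper bound.* For a nonnegative adapted $n$ with $\int n_\lambda\,d\lambda\le1$ and small $\mu,\eta>0$, define

$$(16)\qquad n'=n+\mu n^0,\qquad \kappa_\lambda=\big(2\Lambda_\lambda/(3n'_\lambda)\big)^3+\eta .$$

Take $n$ positive and use this $\kappa$ in Lemma 7. By Lemma 3 and Theorem 2(a), every limit point $(\hat n,\hat f)$ of the bounded pair $(\hat n_\lambda,\hat f_\lambda)$ satisfies

$$\hat n+\alpha\hat f\ge(\alpha/\kappa_\lambda)^{1/3}\Lambda_\lambda\qquad(\alpha>0),$$

with equality at $\alpha=1$. The line on the left is thus tangent to the curve on the right, and

$$\hat n_\lambda\to\tfrac23\kappa_\lambda^{-1/3}\Lambda_\lambda\le n'_\lambda,\qquad \hat f_\lambda\to\tfrac13\kappa_\lambda^{-1/3}\Lambda_\lambda .$$

Since $\kappa_\lambda\le Ce^{3|\lambda|}$, dominated convergence gives $\limsup EL/\epsilon^2\le\frac13E\int\kappa_\lambda^{2/3}\Lambda_\lambda\,d\lambda$.

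Riemann sums of an integrable function over a uniformly shifted grid converge in mean to its integral. Hence $P(\epsilon N>1+2\mu)\to0$. If the rule has not finished after $\lfloor(1+2\mu)/\epsilon\rfloor$ batches, complete it by Corollary 1 with $\lfloor\mu/\epsilon\rfloor$ more. This adds $o(\epsilon^2)$ to the expected loss.

With $\epsilon=(1+3\mu)/M$, the resulting rule has $N\le M$. Letting $\eta\to0$ and then $\mu\to0$, and minimizing over $n$, gives $\limsup M^2(V-V_M)\le\Theta$.

*The constraint $N\le M$: lower bound.* Put $\epsilon=1/M$. Take rules with $N\le M$ along which $M^2EL$ tends to $\liminf M^2(V-V_M)$. Fix $\mu$ and a region $\mathcal D$. Then fix $\eta$ so small that (16) gives $\kappa\le1/\eta$ on $\mathcal D$ for every $n\ge0$. Finally fix $A$ and $H$.

The processes $n^\epsilon$, averaged over the randomization, are uniformly bounded. A subsequence converges weakly in $L^2(\mathcal D)$ to some $n\ge0$, which we set to zero off $\mathcal D$. By (11), $\int n_\lambda\,d\lambda\le1$ almost surely.

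We check that $n$ has an adapted version. Fix $a>0$. By Lemma 4(b), outside a subset of $\mathcal D$ whose measure tends to zero, $n^\epsilon_\lambda$ is determined by the randomization and the paths up to $\tau^a$. So for almost every $\lambda$, the weak limit $n_\lambda$ is measurable with respect to the paths up to $\tau^a$. As $a\downarrow0$, these $\sigma$-fields decrease to $\mathcal G_\lambda$ up to null sets, by the strong Markov property and Blumenthal's zero-one law.

Define $\kappa$ from this $n$ by (16). Lemma 5 and (11) give

$$\liminf M^2(V-V_M)\ge\int_{\mathcal D}\big(\kappa_\lambda^{2/3}\Lambda_\lambda-\kappa_\lambda n_\lambda\big)-r_{A,H},$$

where $r_{A,H}\to0$ as $H\to\infty$ and then $A\to\infty$. This error can be bounded independently of $n$. Indeed, $U_H(\Omega_\lambda/\kappa)/H$ is bounded and monotone in $\kappa$ and has a continuous limit, so it converges uniformly for $\eta\le\kappa\le1/\eta$.

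By (16), the integrand is at least $\frac4{27}\Lambda_\lambda^3/n_\lambda'^2-\eta n_\lambda$. The process $n'/(1+\mu)$ is admissible in (15), and $n'\ge\mu n^0$. Hence

$$\liminf M^2(V-V_M)\ge\frac{\Theta}{(1+\mu)^2}-\eta-E\int1_{\mathcal D^c}\frac{\Lambda_\lambda^3}{(\mu n_\lambda^0)^2}\,d\lambda .$$

Let $\eta\to0$, enlarge $\mathcal D$, and let $\mu\to0$. □

The order $M^{-2}$ depends on letting the data determine the batch lengths.

**Theorem 4.** *In the setting of Theorem 3, there is a constant $C$ such that every rule with at most $M$ batches, whose looks occur at calendar times fixed in advance, has $V-J\ge1/(CM)$.*

*Proof.* By Theorem 3, $V>V_M$ for every $M$. So if the assertion fails, there are such rules, and numbers $\epsilon$, with $M\to\infty$, $EL\le\epsilon^2$ and $M\epsilon^2\to0$. Take a region $\mathcal D$ of positive measure whose levels are bounded away from and below $\min_ix_i$. Fix $A$ and $H$.

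Apply Lemma 4 with $a=A'\epsilon$. Outside a part of $\mathcal D$ of measure $C/A'^2+o(1)$, the window at $\lambda$ lies between $\tau(\lambda+A\epsilon)$ and $\tau(\lambda-(H+A')\epsilon)$. Both points are within $O_P(\epsilon^2)$ of $\tau(\lambda)$. So the calendar times in the window are within $O_P(\epsilon^2)$ of $t(\tau(\lambda))$.

On $\{\tau(\lambda)\in Q\}$, the variable $t(\tau(\lambda))$ has a density, because the $\tau_i(\lambda)$ are independent and have densities by Girsanov's theorem. For any fixed $C'$, the times within $C'\epsilon^2$ of a scheduled look have Lebesgue measure at most $2C'M\epsilon^2\to0$. Since $A'$ is arbitrary, $\int_{\mathcal D}n^\epsilon\to0$.

Now apply Lemma 5 with a constant $\kappa$, letting $H\to\infty$ and then $A\to\infty$. This gives $1\ge\kappa^{2/3}\int_{\mathcal D}\Lambda_\lambda$, which is false for large $\kappa$. □

Finally, consider discrete time with discount factor $\beta=e^{-c}$. Let the observations on arm $i$ be conditionally iid $N(\theta_i,\sigma_i^2/c)$, with the same priors as before. Up to a change of units, this is the diffusion scaling of [17]. Let $V^\beta$, $V^\beta_M$ and $\bar V_M^\beta$ be the corresponding optimal expected discounted rewards, multiplied by $1-\beta$.

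**Corollary 2.** *If $M\to\infty$ and $M^2(1-\beta)\to0$, then $M^2(V^\beta-V_M^\beta)\to\Theta$ and $M^2(V^\beta-\bar V_M^\beta)\to\bar\Theta$.*

*Proof.* As in [17], regard each observation as an increment of the Wiener process over a slot of length $c$, divided by $c$. A discrete rule is then a continuous rule with the same normalized reward.

Conversely, given a continuous batch rule, take the $n$th observation on arm $i$ when $T_i$ first exceeds $(n-1)c$. The Brownian bridges within the slots are independent of the $\theta_i$ and can be simulated. This produces a discrete rule with no more batches, whose allocation differs from each $T_i(t)$ by at most $kc$ at all times. By (1), the reward changes by at most $kc\sum_iE|\theta_i|$.

Since $V=\lim V_M$, each of the three discrete values is within $O(c)$ of its continuous counterpart, uniformly in $M$. The result follows from Theorem 3. □

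**Remark 1.** In (15), $Mn_\lambda\,d\lambda$ represents the number of batches spent while the level falls by $d\lambda$. Under a bound on $EN$, the best density is proportional to $\Lambda_\lambda$. Under a bound on $N$, batches must be held in reserve, because the final level $\lambda_*$ is not known in advance.

**Remark 2.** For two arms the associated problem contributes a single number $\Lambda^*$, the value of $\Lambda$ at $\omega_{12}=\omega_{21}=1$. Let $t_i=1/s_i-\sigma_i^2/v_i$ and $w_i$ be evaluated at $q_i=\tau_i(\lambda)$. By scaling and independence,

$$\bar\Theta=\frac{8\Lambda^{*3}}{27}\left(\int_{-\infty}^{\min(x_1,x_2)}\prod_{i=1}^2E\big[(e^{-t_i}w_i)^{1/3};\ \tau_i(\lambda)<v_i\big]\,d\lambda\right)^3 .$$

Each factor involves only one arm. The number $\Lambda^*$ plays a role like that of Chernoff's constant $0.583$ in [7, 17]. We have not found it in closed form.

**Remark 3.** The proofs cover exponential discounting, normal priors and arms that are all unknown. They do not cover uniform discounting, for which Whittle's formula is unavailable.
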